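# Approximate Equilibria in Interdependent Scheduling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an interdependent scheduling game, each player orders $q$ services. A service earns reward once it and all its predecessors, which may belong to other players, have been deployed. Pure Nash equilibria need not exist, and we ask how close to stable a schedule can always be made. For any number of players, a deterministic polynomial-time online rule yields an $O(\sqrt{q\log q})$-approximate pure equilibrium. When the number of players is unrestricted, the exponent $1/2$ is optimal. It is even NP-hard to distinguish games with an exact equilibrium from games with no $q^{1/2-\varepsilon}$-approximate one. For two players, the optimal exponent is $1/3$. However, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no exponent below $1/2$ can be attained in polynomial time, even for a single player.

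## 1 Introduction

After a storm, a water company may have the choice between repairing a gravity-fed district and repairing a more valuable district that needs electric pumps. The second job is worth doing early only if the power company restores the right substation early. The power company faces a similar choice, and the companies may keep revising their plans in response to one another. Abeliuk et al. [2016] introduced *interdependent scheduling games* (ISGs) to model such situations. They showed that a pure Nash equilibrium (PNE) exists if all services have the same reward, but may fail to exist otherwise.

This leaves open how severe the instability is. Call a schedule an $\alpha$-PNE if no player can multiply her utility by more than $\alpha$ by deviating. With $q$ services per player, every schedule is a $q$-PNE, while the known counterexample only excludes factors close to $1$. We ask for the smallest factor that can always be guaranteed, and we determine its exponent.

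**Contributions.** All our results concern the original model with general non-negative rewards.

- Every ISG with $q\ge2$ has a $27\sqrt{q\log q}$-PNE that can be computed in polynomial time (Corollary 1). No coordination is needed: each player follows an online rule whose guarantee holds whatever the others do (Theorem 1).
- With a growing number of players, there are ISGs with no $\alpha$-PNE for $\alpha=\sqrt q/2^{O(\sqrt{\log q})}$ (Theorem 3). For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish ISGs with a PNE from ISGs with no $q^{1/2-\varepsilon}$-PNE (Theorem 4).
- Every two-player ISG has an $O(q^{1/3}\log^{7/3}q)$-PNE, and for $q\ge512$ some have no $(q^{1/3}/8)$-PNE (Theorems 5 and 6).
- Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a $q^{1/2-\varepsilon}$-PNE cannot be found in polynomial time even for one player (Theorem 2). Under these assumptions, the two-player bound cannot be made algorithmic.

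## 2 Related Work

The closest work is that of Abeliuk et al. [2016], who also prove that computing a best response and deciding the existence of a PNE are NP-hard. We know of no earlier bounds on approximate equilibria of ISGs. Tan et al. [2017] give approximation algorithms for a centralized repair problem with similar soft precedence constraints, where the objective is to minimize outage cost.

Approximate pure equilibria have been studied extensively in weighted congestion games. Christodoulou et al. [2020] prove super-constant non-existence bounds for those games and turn them into hardness results. Theorem 4 follows this pattern, and it takes from Abeliuk et al. the idea of using one unstable game per clause. Engelberg and Naor [2016] study games whose strategies are online algorithms, evaluated by competitive analysis. We use an online algorithm to construct an approximate equilibrium of a one-shot game.

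Several of our tools are standard. Lemma 1 rounds a vertex of a polytope in the manner of Beck and Fiala [1981]. The sampling step in Lemma 4 is in the spirit of $\varepsilon$-nets [Haussler and Welzl, 1987]. Theorem 2 uses a connection between bicliques and precedence constraints that appears in Ambühl et al. [2007]. Tournaments that are hard to dominate go back to Erdős [1963]; see also Harutyunyan et al. [2017].

## 3 Our Model

An ISG consists of disjoint sets $T_1,\dots,T_k$ of $q$ *services* each, a transitive acyclic digraph $G$ on their union, and rewards $r(v)\ge0$. If $(w,v)$ is an edge, then $w$ is a *predecessor* of $v$, and $v$ *depends* on $w$. Player $i$ chooses a bijection $\pi_i:T_i\to\{1,\dots,q\}$ that gives the step in which each service is deployed. Any order is allowed. The activation time $a(v)$ is the latest deployment time among $v$ and its predecessors. The *lifetime* of $v$ is $\ell(v)=q+1-a(v)$, and the utility of player $i$ is
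$$R_i(\pi)=\sum_{v\in T_i}r(v)\ell(v).$$
For $\alpha\ge1$, a schedule $\pi$ is an *$\alpha$-PNE* if $R_i(\pi_{-i},\pi_i')\le\alpha R_i(\pi)$ for all $i$ and $\pi_i'$. We write $r(B)=\sum_{v\in B}r(v)$, and logarithms are binary.

**Example 1.** Three players sit on a cycle. Player $i$ owns a service $y_i$ with reward $1$ and a service $x_i$ with reward $2$, where $x_i$ depends on $y_{i+1}$. Her utility is as follows.

| | $i+1$ starts with $y_{i+1}$ | $i+1$ starts with $x_{i+1}$ |
|---|---|---|
| $i$ starts with $y_i$ | 4 | 4 |
| $i$ starts with $x_i$ | 5 | 3 |

Each player wants to differ from the next, which is impossible on an odd cycle. The game has a $5/4$-PNE and nothing better.

It is convenient to count time backwards. The *slack* of $v$ is $\sigma(v)=q+1-\pi(v)$, and $\sigma(Y)$ denotes the smallest slack in a set $Y$. For $v\in T_i$ we use the following notation.

- $S(v)$ consists of $v$ and its predecessors in $T_i$.
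- $W(v)=T_i\setminus S(v)$ is the set of services that can wait until after $v$. For $B\subseteq T_i$, let $W(B)=T_i\setminus\bigcup_{v\in B}S(v)$.
- $e(v)$ is the smallest slack of a predecessor of $v$ outside $T_i$, or $q$ if there is none.

Then $\ell(v)=\min\{\sigma(S(v)),e(v)\}$, and $e(v)$ does not depend on $\pi_i$. Put $u(v)=\min\{|W(v)|+1,e(v)\}$. Every schedule $\pi_i'$ satisfies
$$r(T_i)\le R_i(\pi_{-i},\pi_i')\le\sum_{v\in T_i}r(v)u(v).\tag{1}$$

## 4 Best Responses

An *online rule* for a player chooses each deployment knowing only $G$, her own rewards, and the deployments of earlier steps. We show that such a rule can approximate the best response in hindsight. We need one rounding lemma.

**Lemma 1.** *Given sets $W_1,\dots,W_m\subseteq U$ and a rational $p\in[0,1]$, one can find in polynomial time a set $Z\subseteq U$ with $|Z|\le p|U|+m$ and $|Z\cap W_j|\ge p|W_j|$ for all $j$.*

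*Proof.* Minimize $\sum_w z_w$ over $z\in[0,1]^U$ subject to $\sum_{w\in W_j}z_w\ge p|W_j|$ for all $j$. The optimum is at most $p|U|$. An optimal vertex has at most $m$ fractional coordinates. Let $Z$ be its support. ∎

**Theorem 1.** *For $q\ge2$, each player $i$ has a deterministic polynomial-time online rule such that, however the other players act, the resulting schedule $\pi$ satisfies*
$$\sum_{v\in T_i}r(v)u(v)\le27\sqrt{q\log q}\;R_i(\pi).$$

The rule looks at the services that could have a long lifetime. If many of them are maximal, then these can fill the last steps without delaying the others. If few are maximal, then completing one of them early completes a large share of the rest.

*Proof.* For $q<16$, every rule works, since $u(v)\le q$ and $R_i\ge r(T_i)$. Let $q\ge16$ and $\beta=\lceil3\sqrt{q\log q}\rceil$, so that $\beta\ge16$ and $\beta^2\ge2q$.

**Preparation.** Let $A_j=\{v\in T_i:|W(v)|\ge\beta j\}$. A member of $A_j$ is *maximal* if no other member depends on it. Let $n$ be the least positive integer such that $A_n$ has fewer than $2n$ maximal members, and let $Q$ be the set of these members. Every $v\in A_n$ lies in $S(x)$ for some $x\in Q$. If $n>1$, then $A_{n-1}\neq\emptyset$. Hence in all cases $2(n-1)\le2q/\beta\le\beta$.

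By the choice of $n$, we can greedily pick disjoint pairs $P_1,\dots,P_{n-1}$, where $P_j$ consists of two maximal members of $A_j$. Let $P$ be their union. As the sets $A_j$ decrease with $j$,
$$w\in P_{j'},\quad v\in A_j,\quad j'\le j,\quad w\ne v\quad\Longrightarrow\quad w\in W(v).\tag{2}$$

Call $v$ *short* if $u(v)\le\beta$, *medium* if $\beta<u(v)\le\beta n$, and *long* otherwise. By (1),
$$\sum_{v\text{ short}}r(v)u(v)\le\beta R_i.\tag{3}$$

**Long services.** If $Q=\emptyset$, there are no long services. The player then deploys everything outside $P$ first, and we set $P'=P$.

Otherwise $\beta n<q$. Let $t_h=2^h\beta n$ for $h=0,\dots,H$, where $t_H<q\le2t_H$. Note that $H+1\le\log q$. Put $p_h=t_h/(8q)$, so that $\sum_hp_h\le1/4$. Lemma 1 gives sets $Z_h\subseteq T_i$ with
$$|Z_h|\le t_h/8+2n\le t_h/4,\qquad |Z_h\cap W(x)|\ge p_h\beta n\quad\text{for all }x\in Q.$$

*Checkpoint $h$* is the moment when exactly $t_h$ steps remain, so checkpoint $H$ comes first. At checkpoint $h$ the player knows the set
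$$B_h=\{v\in A_n:t_h<e(v)\le2t_h\}.$$
She picks $x_h\in Q$ with $r(B_h\cap S(x_h))\ge r(B_h)/(2n)$, and a set $K_h\subseteq Z_h\cap W(x_h)$ of size $\lfloor p_h\beta n\rfloor$.

Between checkpoint $h+1$ (the start, if $h=H$) and checkpoint $h$, she deploys arbitrary services outside
$$F_h=P\cup\bigcup_{g\le h}Z_g\cup\bigcup_{g>h}K_g.$$
This is possible because $|F_h|\le t_0/8+t_h/2+t_0/4\le t_h$. Since $F_h\subseteq F_{h+1}$ for $h<H$, all of $F_h$ is still undeployed at checkpoint $h$.

At checkpoint $0$ she selects the index $h^*$ that maximizes $t_h\,r(B_h\cap S(x_h))$. She discards the pair containing $x_{h^*}$, if there is one. Let $P'$ be the union of the remaining pairs. She deploys $K_{h^*}\cup P'$ after all other services, with $P'$ at the very end.

By (2), $K_{h^*}\cup P'\subseteq W(x_{h^*})$. Every $v\in B_{h^*}\cap S(x_{h^*})$ has $S(v)\subseteq S(x_{h^*})$ and $e(v)>\beta n$, so its lifetime is at least $p_{h^*}\beta n$. By the choice of $h^*$, for every $h$,
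$$R_i\ge p_h\beta n\cdot\frac{r(B_h)}{2n}=\frac{\beta\,t_h\,r(B_h)}{16q}.$$
Each long service $v$ lies in some $B_h$, and then $u(v)\le2t_h$. Therefore
$$\sum_{v\text{ long}}r(v)u(v)\le\frac{32q\log q}{\beta}R_i.\tag{4}$$

**Medium services.** It remains to order $P'$. When $|P'|\le\beta$ steps remain, the player knows every value $e(v)$ that exceeds $\beta$. She therefore knows the medium services and their values $u(v)$. Let $c(v)=r(v)u(v)$ for medium $v$, and $c(v)=0$ otherwise.

From each remaining pair she *sacrifices* a member with the smaller value of $c$. The sacrificed services receive slacks $1,2,\dots$ in increasing order of pair index, and their partners are deployed before them. The sacrificed services carry at most half of $\sum_vc(v)$.

Let $v$ be medium and not sacrificed, and put $j=\lceil u(v)/\beta\rceil-1$. Then $1\le j\le n-1$, $v\in A_j$, and $u(v)\le2\beta j$. At most one pair was discarded, so the last $j-1$ steps deploy sacrificed members of $P_1,\dots,P_j$. These lie in $W(v)$ by (2). Since also $e(v)\ge u(v)\ge j$, we get $\ell(v)\ge j\ge u(v)/(2\beta)$. Hence
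$$\sum_{v\text{ medium}}r(v)u(v)\le4\beta R_i.\tag{5}$$

Adding (3), (4) and (5) gives the factor $5\beta+32q\log q/\beta\le27\sqrt{q\log q}$. ∎

If all players run this rule simultaneously, then (1) yields our general upper bound.

**Corollary 1.** *Every ISG with $q\ge2$ has a $27\sqrt{q\log q}$-PNE, which can be computed in polynomial time.*

We next give evidence that no efficient algorithm has a better exponent, even with full information. Manurangsi [2017, Theorem 3] proves the following under the Small Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\delta>0$, no polynomial-time algorithm approximates the largest balanced biclique of an $n$-vertex bipartite graph within a factor $n^{1-\delta}$.

**Theorem 2.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\varepsilon\in(0,1/2)$. No polynomial-time algorithm finds a $q^{1/2-\varepsilon}$-PNE in every one-player ISG.*

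*Proof.* Put $\delta=\varepsilon/2$. Take a bipartite graph with at least one edge and with sides $U,V$, both padded to size $N$. We may assume that $N$ is large. Create $N-1$ copies of each vertex of $U$, as services with reward $0$. Each $v\in V$ becomes a service with reward $1$ that depends on all copies of its non-neighbors in $U$. Thus $q=N^2$.

Suppose the graph contains $K_{a,a}$ with $a\ge N^{1-\delta}$. Deploying the copies of its $U$-side last earns at least $a^2(N-1)\ge N^{3-2\delta}/2$. As $q^{1/2-\varepsilon}=N^{1-4\delta}$, a $q^{1/2-\varepsilon}$-PNE earns at least $N^{2+2\delta}/2$.

Given such a schedule, let $b=\lceil N^\delta\rceil$. Let $U'$ be the set of vertices of $U$ with a copy in the last $(b+1)N$ steps. Let $V'$ be the set of vertices of $V$ with lifetime above $(b+1)N$. Then $U'$ and $V'$ span a biclique, and $|U'|\ge b$. The utility is at most $(|V'|+b+1)N^2$, so $|V'|\ge b$ for large $N$. We have found $K_{b,b}$, which is within a factor $N^{1-\delta}$ of optimal.

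If the graph contains no such $K_{a,a}$, a single edge is within this factor. An algorithm as in the statement would therefore contradict Manurangsi's theorem. ∎

Adding players with no rewards and no dependencies extends this to any fixed number of players.

## 5 Approximate Nash Equilibria

We now show that the square root is needed even with unlimited computation. The difficulty is that a player who tolerates a factor $\alpha$ need not react fully to an opportunity, so incentives tend to fade as they pass between players. We design a player who can ignore an opportunity only by offering a larger one to others.

Fix $\alpha\ge1$ and an integer $d\ge2$, and put
$$\rho=\frac{q}{16\alpha^2d^2},\qquad\varphi=\frac{4\alpha d^2}{q}=\frac1{4\alpha\rho}.$$
We assume $\rho>1$. A *two-block player* $i$ owns:

- a block $Y_i$ of $\lfloor q/2\rfloor$ services with reward $0$;
- a service $y_i$ with reward $\varphi$ that depends on all of $Y_i$;
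- at most $d-1$ services with reward $1$, called *contracts*;
- a non-empty block $X_i$ of her remaining services, all with reward $0$.

Each contract depends on all of $X_i$ and on all of one block of another player. Services in blocks have no predecessors, so $G$ is transitive and acyclic.

Write $\lambda_i=\sigma(Y_i)$. Call player $i$ *early* if $\lambda_i>d$, and *late* otherwise. In every schedule,
$$\text{each contract of an early player has lifetime at most }d.\tag{6}$$
Indeed, for a contract $x$, at most $d-1$ of her services lie outside $X_i\cup Y_i\cup\{x\}$. Her last $d$ steps avoid $Y_i$, so they meet $X_i\cup\{x\}$.

**Lemma 2.** *In an $\alpha$-PNE, every two-block player $i$ satisfies the following.*

*(a) If she is early, then $\lambda_i\ge q/(4\alpha)$, $\sigma(X_i)\le d+1$, and $\lambda_i\ge\rho\,e(x)$ for each of her contracts $x$.*

*(b) If she is late, then one of her contracts $x$ has $\ell(x)>d+1$. If it is her only contract, then also $\ell(x)\ge e(x)/(4\alpha)$.*

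*Proof.* Starting with $Y_i$ and $y_i$ earns at least $\varphi q/2$. Starting with $X_i$ and a contract $x$ earns at least $\min\{q/2,e(x)\}\ge e(x)/2$. Hence
$$R_i\ge2d^2\qquad\text{and}\qquad R_i\ge e(x)/(2\alpha).\tag{7}$$

(a) By (6), her contracts earn at most $d^2\le R_i/2$, so $R_i\le2\varphi\lambda_i$. Both lower bounds on $\lambda_i$ now follow from (7). Since $q/(4\alpha)=4\alpha d^2\rho>d+1$, her last $d+1$ steps avoid $Y_i$. They must therefore meet $X_i$.

(b) The service $y_i$ earns at most $\varphi d\le R_i/2$, so her contracts earn at least $R_i/2\ge d^2$. One of them has lifetime at least $d^2/(d-1)>d+1$. The last claim follows from (7). ∎

### 5.1 ISGs with Many Players

A vertex set of a digraph is *dominating* if every vertex outside it has an in-neighbor in it. Let $D_0$ be a single vertex. Let $D_L$ consist of three copies $A,B,C$ of $D_{L-1}$, together with all arcs from $A$ to $B$, from $B$ to $C$, and from $C$ to $A$. This is a tournament on $3^L$ vertices in which every in-degree is $(3^L-1)/2$.

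**Lemma 3.** *Every dominating set of $D_L$ contains a directed walk with $L$ arcs.*

*Proof.* We use induction on $L$, the case $L=0$ being clear. If the set meets all three copies, it contains a directed triangle and hence walks of every length. Otherwise, by symmetry, it misses $C$. Then its part in $A$ dominates $A$, and so contains a walk with $L-1$ arcs. To dominate $C$, the set must contain a vertex of $B$, which extends this walk. ∎

**Theorem 3.** *Let $L\ge1$ be an integer and let $1\le\alpha\le q^{L/(2L+1)}/(4\cdot3^L)$. There is an ISG with $3^L$ players and $q$ services each that has no $\alpha$-PNE. In particular, for large $q$ there are ISGs with no $\alpha$-PNE for $\alpha=\sqrt q/2^{O(\sqrt{\log q})}$.*

*Proof.* Take $d=3^L$. Then $\rho\ge q^{1/(2L+1)}>1$ and $\rho^L>4\alpha$. Place a two-block player at every vertex of $D_L$. For every arc $j\to i$, give player $i$ a contract that depends on $X_i\cup Y_j$.

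Suppose there is an $\alpha$-PNE. By Lemma 2(b), every late player has an early in-neighbor. By Lemma 3, there is a walk $i_0\to\dots\to i_L$ of early players. Lemma 2(a) gives
$$\lambda_{i_L}\ge\rho^L\lambda_{i_0}\ge\rho^L\frac q{4\alpha}>q,$$
which is impossible. For the last claim, take $L=\lceil\sqrt{\log q}\rceil$. ∎

It is also hard to tell whether a game is perfectly stable or nearly as unstable as possible.

**Problem:** $\varepsilon$-Gap ISG Equilibrium.
**Instance:** An ISG that either has a PNE or has no $q^{1/2-\varepsilon}$-PNE.
**Question:** Does it have a PNE?

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ and every sufficiently large fixed even $q$, $\varepsilon$-Gap ISG Equilibrium is NP-hard.*

*Proof.* Fix $L\ge2$ with $L/(2L+1)>1/2-\varepsilon$. Put $d=3^L$ and $\alpha=\lfloor q^{L/(2L+1)}/(4d)\rfloor$, and note that $\varphi\le d/\sqrt q$. For large $q$,
$$\alpha\ge q^{1/2-\varepsilon},\qquad\varphi d\le1,\qquad\varphi q\le q/2-d.$$

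We reduce from 3SAT. Each variable gets a player with two blocks of $q/2$ zero-reward services, one block per literal. Each clause gets a copy of the game of Theorem 3. Every player $i$ in this copy has three additional contracts, one per literal of the clause, each depending on $X_i$ and on the block of that literal. She has $(d-1)/2+3\le d-1$ contracts in total.

Suppose there is an $\alpha$-PNE. For each variable, make false the literal whose block contains the last service of the variable player. If a clause is unsatisfied, all literal contracts in its copy have lifetime $1$. Every late player in that copy then has an early in-neighbor, and the proof of Theorem 3 gives a contradiction. So the formula is satisfiable.

Conversely, take a satisfying assignment, and let each variable player deploy her true block first. In a clause with $c\le2$ false literals, let every player $i$ use the order
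$$X_i,\quad\text{true contracts},\quad\text{tournament contracts},\quad Y_i,\quad y_i,\quad\text{false contracts}.$$
Every contract $x$ attains its upper bound $e(x)$. This is $q/2+1$ for true contracts, $c+2$ for tournament contracts, and $1$ for false contracts. Also $\ell(y_i)=c+1$.

A profitable deviation must therefore give $y_i$ lifetime at least $c+2$. The last $c+1$ steps then contain a member of $X_i$, a true contract, or a tournament contract, so the contracts lose at least $1$. If the new lifetime of $y_i$ is at most $d$, the gain is at most $\varphi d\le1$. Otherwise the player is early, and by (6) a true contract loses at least $q/2-d\ge\varphi q$, which again offsets the gain. Variable players are indifferent, so the schedule is a PNE. ∎

### 5.2 ISGs with Two Players

With two players, a version of matching pennies gives the exponent $1/3$.

**Theorem 5.** *For $1\le\alpha\le q^{1/3}/8$, there is a two-player ISG with no $\alpha$-PNE.*

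*Proof.* Take $d=2$, so that $\rho\ge8\alpha$. Both players are two-block players with one contract. The contract $x_1$ of Player 1 depends on $X_1\cup Y_2$, and the contract $x_2$ of Player 2 depends on $X_2\cup X_1$. Suppose there is an $\alpha$-PNE, and apply Lemma 2.

If Player 2 is late, then $\sigma(X_1)\ge\ell(x_2)>3$, so Player 1 is late. But then $\lambda_2\ge\ell(x_1)>3$, a contradiction. So Player 2 is early.

If Player 1 is early, then $\lambda_1\ge\rho\lambda_2\ge8\alpha\cdot q/(4\alpha)>q$. If she is late, then $\sigma(X_1)\ge\ell(x_1)\ge\lambda_2/(4\alpha)$, and so $\lambda_2\ge\rho\,\sigma(X_1)\ge2\lambda_2$. Both are impossible. ∎

For the matching upper bound we need some terminology. A *plan* of player $i$ is a pair $(B,t)$ with $B\subseteq T_i$, $t\in\{1,\dots,q\}$ and $|W(B)|\ge t-1$. Its *length* is $t$ and its *value* is $t\,r(B)$. It is *available* if $e(v)\ge t$ for all $v\in B$.

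A set $Z\subseteq T_i$ *supports* $(B,t)$ if $|Z\cap W(B)|\ge t-1$. If $Z$ occupies the last steps and supports an available plan, the player can earn at least the value of that plan by reordering $Z$.

From now on, let
$$\Lambda=\log(2q),\qquad\beta=\lceil(240q\Lambda)^{1/3}\rceil,\qquad\gamma=4\beta\Lambda.$$
The set $Z$ *covers* $(B,t)$ if it supports a plan $(B',t')$ with $B'\subseteq B$, $t'\le t$, and value at least $t\,r(B)/\gamma$. If $(B,t)$ is available, then so is $(B',t')$. The next lemma is proved in Appendix A.

**Lemma 4.** *For large $q$, there is a positive integer $M\le\beta^2$, depending only on $q$, such that every player has a default schedule in which each of her plans $(B,t)$ is covered by her last $\min\{M,\lfloor t/2\rfloor\}$ services.*

**Theorem 6.** *Every two-player ISG has an $O(q^{1/3}\log^{7/3}q)$-PNE.*

*Proof.* We may assume that $q$ is large and, by scaling, that $r(T_1)=r(T_2)=1$. (A player whose rewards are all zero is always content, so we may give her arbitrary positive rewards.) Thus $R_i\ge1$.

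It suffices to find a schedule in which every available plan of each player $i$ has value at most $2\gamma R_i$. Indeed, after any deviation, let $B_t$ be the set of her services with lifetime at least $t$. Then $(B_t,t)$ is an available plan, so the deviation earns
$$\sum_{t=1}^qr(B_t)\le2\gamma R_i\sum_{t=1}^q\frac1t\le2\gamma\Lambda R_i,$$
and $2\gamma\Lambda=O(q^{1/3}\log^{7/3}q)$.

Start with both players at their default schedules. Call a plan of either player *tempting* if it is available in this profile and has value above $\gamma$. If there is none, we are done. Otherwise choose a tempting plan $(B,t)$ that maximizes $\min\{t,M+1\}$ and, subject to that, has maximum value. Say it belongs to Player 1, and put $m=\min\{M,t-1\}$. We make two changes.

1. Player 1 moves $t-1$ services of $W(B)$ to the end, keeping the order of the others.
2. Let $Z$ be the set of the last $m$ services of Player 2. She reorders $Z$ to carry out the most valuable plan that is now available and supported by $Z$.

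**Player 1.** The second change only permutes slacks that are at most $m$. Hence a plan of Player 1 of length above $m$ is available now exactly if it was available initially. In particular, $R_1\ge t\,r(B)>\gamma$.

A plan of length at most $M$ has value at most $M\le\gamma^2\le\gamma R_1$. An available plan of length above $M$ either has value at most $\gamma$ or is tempting. In the latter case its value is at most $t\,r(B)\le R_1$, by the choice of $(B,t)$.

**Player 2.** Let $(B',t')$ be an available plan of Player 2. If $t>M$ or $t'<2t$, then $\min\{M,\lfloor t'/2\rfloor\}\le m$. So $Z$ covers the plan, and its value is at most $\gamma R_2$.

Otherwise $t\le M$ and $t'\ge2t$. The first change raised no slack by more than $t-1$, so $(B',t'-t+1)$ was available initially. Its length exceeds $t$, so by the choice of $(B,t)$ it is not tempting. Therefore
$$t'\,r(B')\le2(t'-t+1)\,r(B')\le2\gamma\le2\gamma R_2.\qquad∎$$

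## 6 Conclusions

The best factor that can be guaranteed for pure equilibria of ISGs is $q^{1/2+o(1)}$ in general and $q^{1/3+o(1)}$ for two players. In the general case, a planner with full information and unlimited computation cannot improve on the exponent that the players reach on their own, online and in polynomial time.

These polynomial factors are tied to the utility of the model, which counts reward earned up to step $q$. If players instead minimize $\sum_vr(v)a(v)$, exact equilibria are unchanged, but a factor $2$ is always attainable. To see this, let each player use a schedule that is optimal when the others are ignored. Bound $a(v)$ by the latest deployment time in $S(v)$ plus the latest deployment time of an external predecessor. Each of the two resulting weighted sums is at most the cost of a best response.

Our general upper and lower bounds differ by a factor $2^{O(\sqrt{\log q})}$, and we do not know which is closer to the truth. The exponent for a fixed number $k\ge3$ of players also remains open. By Theorem 3 and Corollary 1, it tends to $1/2$ as $k$ grows.

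## A Proof of Lemma 4

Take $q$ large enough that $6\Lambda\le\beta\le q$. Let $J$ be the largest power of two with $6J\Lambda\le\beta$, and put $M=\beta J\le\beta^2$. Since $J>\beta/(12\Lambda)$ and $\beta^3\ge240q\Lambda$,
$$10q/\beta\le M/2.\tag{8}$$

List the player's services as $v_1,\dots,v_q$ in reverse topological order, so that no service is a predecessor of a later one. Let $V_j=\{v_1,\dots,v_j\}$. For every $B$ and $j<q$, the set $V_j$ supports $(B\setminus V_j,j+1)$.

**A set that covers all plans.** Sample each service independently with probability $6/\beta$. Fix $1\le j\le q/\beta$ and $C\subseteq V_j$ with $|W(C)|\ge\beta j$. The number $N$ of sampled services in $W(C)$ satisfies
$$\Pr[N<j]\le2^j\,\mathbb E[2^{-N}]\le2^j(1-3/\beta)^{\beta j}\le2^j\exp(-3j).$$
Summing over all $j$ and $C$ gives at most $\sum_{j\ge1}(4\exp(-3))^j<1/4$. By Markov's inequality, the sample has more than $9q/\beta$ members with probability at most $2/3$. Hence some sample avoids all these events. Add $V_{\lfloor q/\beta\rfloor}$ to it to obtain a set $Z^*$ with $|Z^*|\le10q/\beta$.

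Given a plan $(B,t)$, put $j=\lfloor(t-1)/\beta\rfloor$. Then $t/\beta\le j+1\le t$ and $|W(B\cap V_j)|\ge\beta j$. So $Z^*$ supports both $(B\setminus V_j,j+1)$ and $(B\cap V_j,j+1)$. One of these has value at least $t\,r(B)/(2\beta)$, and thus $Z^*$ covers $(B,t)$.

**Smaller sets for shorter plans.** For each power of two $j\le J$, build a set $Z_j$ as follows. Start with $V_j$. For every power of two $a\le j$, take a maximal family $\mathcal F_a$ of disjoint $a$-element sets $C\subseteq V_j$ with $|W(C)|\ge aj$. For each $C\in\mathcal F_a$, add $aj$ members of $W(C)$. Each family contributes at most $j^2$ services, so $|Z_j|\le2j^2\Lambda$.

We claim that $Z_j$ covers every plan $(B,t)$ with $\beta j<t\le2\beta j$. If $r(B\setminus V_j)\ge r(B)/2$, then $(B\setminus V_j,j+1)$ has value at least $t\,r(B)/(4\beta)$, which suffices.

Otherwise, let $r_1\ge r_2\ge\cdots$ be the rewards in $B\cap V_j$. Their sum is at most $\sum_a a\,r_a$, where $a$ ranges over the at most $\Lambda$ powers of two up to $|B\cap V_j|$. So some such $a$ has $a\,r_a\ge r(B)/(2\Lambda)$. The $a$ most valuable services of $B\cap V_j$ form a set $C$ with $|W(C)|\ge\beta j\ge aj$. By maximality, $C$ shares a service $v$ with a member of $\mathcal F_a$. Then $Z_j$ supports $(\{v\},aj+1)$. This plan has length at most $t$ and value at least
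$$aj\,r_a\ge\frac{j\,r(B)}{2\Lambda}\ge\frac{t\,r(B)}{\gamma},$$
which proves the claim.

**The default schedule.** Going backwards from the last step, place $Z_1,Z_2,Z_4,\dots,Z_J,Z^*$, skipping services that are already placed. Put the remaining services first. Consider a plan $(B,t)$.

1. If $t\le\beta$, the empty set covers it, by means of $(B,1)$.
2. If $\beta j<t\le2\beta j$ for a power of two $j\le J$, then $Z_j$ covers it. The union $Z_1\cup Z_2\cup Z_4\cup\dots\cup Z_j$ has size at most $3j^2\Lambda\le\beta j/2\le\min\{M,t/2\}$.
3. If $t>2\beta J=2M$, then $Z^*$ covers it. By the previous bound and (8), the union of $Z^*$ and all the sets $Z_j$ has size at most $M\le\lfloor t/2\rfloor$.

In each case, the last $\min\{M,\lfloor t/2\rfloor\}$ services cover the plan. ∎
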